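\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[What stabilization is worth]{What stabilization is worth: the complexity of stochastic strongly convex optimization with $s$ gradient evaluations per batch}
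\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stabilized stochastic Runge--Kutta methods evaluate each batch gradient $s$ times in order to take steps about $s^2$ times longer. We determine when this saves work. Suppose that every batch loss is $\mu$-strongly convex with an $L$-Lipschitz gradient, that $\kappa = L/\mu \ge 2$, and that the gradient variance at the minimizer is at most $\sigma^2$. If no batch may be evaluated more than $s$ times, then the number of evaluations needed to bring the mean square error from $R^2$ to $\varepsilon \le 10^{-4}R^2$ is, in the worst case over all dimensions, of order
\[
 \frac{\kappa}{\min\{s,\sqrt{\kappa}\}}\log\frac{R^2}{\varepsilon}
 + \frac{\sigma\sqrt{\kappa}}{\mu\sqrt{\varepsilon}}
 + \frac{\sigma^2}{\mu^2\varepsilon}.
\]
The lower bound allows randomization, unlimited memory and returns to earlier batches. It is attained by an explicit Runge--Kutta method whose number of stages decreases to one. We also treat function values, and show that extra stages do not improve the worst-case order if the batch losses are only assumed to be convex. For strongly convex quadratic losses with a common minimizer, we find the exact minimax error for $n$ batches with $s$ evaluations each. It is attained by the stochastic Runge--Kutta--Chebyshev descent method SRKCD.
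\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

We study the problem
\begin{equation*}
  \min_{w \in \R^d} F(w), \qquad F(w) = \E_\xi[f(\xi,w)],
\end{equation*}
where the random variable $\xi$ is a batch of data, and where the unit of work is one evaluation of $g(\xi,w) = \nabla f(\xi,w)$. Stochastic gradient descent (SGD) spends one evaluation on each batch. As a discretization of the flow $\dot w = -\nabla F(w)$ it inherits the step size restriction of explicit Euler, which is severe when the problem is ill-conditioned.

The Runge--Kutta--Chebyshev schemes~\cite{vdHS} enlarge the stable step size for linear problems by a factor of about $s^2$ by using $s$ stages. Eftekhari, Vandereycken, Vilmart and Zygalakis~\cite{EVVZ} applied them to deterministic optimization. Stillfjord and Williamson~\cite{SW} introduced the stochastic version SRKCD, in which all the stages of a step use the same batch. They proved convergence for small steps and observed stability for large ones. They left open whether the longer steps make up for the $s$-fold cost. They also suggested that a hybrid method, with $s$ decreasing until the method becomes SGD, could be ideal, and they raised the possibility of adding momentum.

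To settle such questions, one has to compare with every other way of spending the same evaluations. Suppose that each $f(\xi,\cdot)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, as for a smooth convex loss with weight decay. Let $\kappa = L/\mu$, let the minimizer satisfy $\norm{w_*} \le R$, and let $\E\norm{g(\xi,w_*)}^2 \le \sigma^2$. Then SGD reaches $\E\norm{w - w_*}^2 \le \varepsilon$ after $\mathcal{O}(\kappa\log(R^2/\varepsilon) + \sigma^2/(\mu^2\varepsilon))$ evaluations~\cite{Gower,Stich}. The factor $\kappa$ can be reduced to $\sqrt\kappa$ if the variance is bounded at every point~\cite{GL}, but that assumption already fails for quadratic losses whose Hessians depend on the batch. For least squares, particular momentum schemes are known to give no such reduction~\cite{KNJK,LB}.

Repeated use of a batch has also been studied under other names. These include stochastic proximal point and minibatch-prox methods~\cite{AD,WWS}, data echoing~\cite{Agarwal} and minibatch persistency~\cite{Fischetti}. The bounds in~\cite{Agarwal} save fresh data but not evaluations. Oracles with and without reuse are compared in~\cite{NDDG} for federated optimization under interpolation. For convex losses, Woodworth and Srebro~\cite{WS21} showed that SGD is essentially optimal, by bounding the number of samples that any learning rule needs. Such statistical arguments cannot explain the factor $\kappa$ for strongly convex batches, since for $\sigma = 0$ a single batch determines $w_*$. The finite-sum lower bounds~\cite{LZ,WS16} do count evaluations, but they do not measure the effect of limiting the reuse of a batch. To our knowledge, the optimal dependence on $s$ has not been determined.

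Our main result determines it for every $s$. In the above setting, let $\kappa \ge 2$ and $\varepsilon \le 10^{-4}R^2$, and let the dimension be unrestricted. The best method that evaluates no batch more than $s$ times then needs
\begin{equation}\label{eq:complexity}
  N \asymp \frac{\kappa}{\min\{s,\sqrt{\kappa}\}}\log\frac{R^2}{\varepsilon}
 + \frac{\sigma\sqrt{\kappa}}{\mu\sqrt{\varepsilon}}
 + \frac{\sigma^2}{\mu^2\varepsilon}
\end{equation}
evaluations in the worst case, where $\asymp$ hides absolute constants (Corollary~\ref{cor:complexity}). Thus $s$ stages divide the cost of the initial phase by $s$, up to $s = \sqrt\kappa$. The bound is attained by a hybrid Runge--Kutta method with a decreasing number of stages. Momentum, adaptive learning rates and variance reduction can improve on it by at most a constant factor.

We prove two further results. Theorem~\ref{thm:values} gives matching bounds for $F(w) - F(w_*)$ when the batch losses are convex and $F$ is $c$-strongly convex, under mild conditions on the parameters. It shows that extra stages improve the worst-case order only if $\mu$ is large compared to $c^2/L$. Theorem~\ref{thm:exact} concerns strongly convex quadratic losses with a common minimizer. Here we find the minimax error for $n$ batches with $s$ evaluations each exactly, and it is the error of SRKCD with suitable damping.

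The principal work lies in the lower bound. We give each batch an independently rotated Hessian. For a single matrix, it is known that a random rotation confines any method to a block Krylov space~\cite{Chewi,DEM}, and that Chebyshev spectra are extremal~\cite{Nem}. With many matrices, which may be visited in any order, the Krylov space is replaced by a space of noncommutative polynomials. We bound the error over this space by a weighted count of subwords, and show that interleaving the batches never increases the count. The upper bound combines known ideas: estimate sequences~\cite{Nesterov,Tseng}, an inner loop anchored at its starting point~\cite{Lan}, and a constant step size followed by a decreasing one~\cite{Stich}. We emphasize that the stages of our hybrid method are not the Chebyshev stages. We make no claim about the latter for non-quadratic losses.

The paper is organized as follows. Section~\ref{section:lower} states the assumptions and proves the lower bound for general methods. Section~\ref{section:hybrid} analyzes the hybrid method and derives the matching bounds. Section~\ref{section:SRKCD} treats SRKCD, and Section~\ref{section:conclusions} concludes. A computation with Chebyshev polynomials is deferred to Appendix~\ref{section:auxiliary}.

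\section{General lower error bounds}\label{section:lower}

We use the Euclidean norm and inner product on $\R^d$. A \emph{problem} consists of a dimension $d$, a distribution for $\xi$ and differentiable losses $f(\xi,\cdot)\colon \R^d \to \R$, such that $f(\xi,0)$ and $g(\xi,0)$ are integrable.

\begin{assumption}\label{ass:batch}
There are constants $0 \le \mu < L$ such that, almost surely,
\begin{equation*}
 \frac{\mu}{2}\norm{u-v}^2 \le f(\xi,u) - f(\xi,v) - \inner{g(\xi,v)}{u-v} \le \frac{L}{2}\norm{u-v}^2 \qquad \forall u,v \in \R^d.
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:F}
$F$ is $c$-strongly convex, where $c > 0$ and $c \ge \mu$. Its minimizer satisfies $\norm{w_*} \le R$ and $\E\norm{g(\xi,w_*)}^2 \le \sigma^2$, where $R > 0$ and $\sigma \ge 0$.
\end{assumption}

Under these assumptions $\E[g(\xi,w)] = \nabla F(w)$, so $\E[g(\xi,w_*)] = 0$. If $\mu > 0$, then $F$ is automatically strongly convex with $c = \mu$. Next we specify the methods. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, and let $s \in \N\cup\{\infty\}$.

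\begin{assumption}\label{ass:method}
For $\tau = 1,\ldots,N$, the method chooses an index $i_\tau$ and a point $x_\tau \in \R^d$, and receives $f(\xi_{i_\tau},x_\tau)$ and $g(\xi_{i_\tau},x_\tau)$. It then returns a point $\hat w$. All choices are measurable functions of the earlier answers and of an independent random seed. No index is chosen more than $s$ times.
\end{assumption}

The method may depend on $d$, $N$, $s$ and the constants in the assumptions. We number the batches in order of first use, so that $i_\tau \le N$. A method that stops early is padded with unused evaluations. We write
\begin{equation*}
 \cD(N,s) = \inf\,\sup\, \E\norm{\hat w - w_*}^2, \qquad
 \cE(N,s) = \inf\,\sup\, \E[F(\hat w) - F(w_*)].
\end{equation*}
The infima are over all such methods, and the suprema are over all problems, in all dimensions, that satisfy Assumptions~\ref{ass:batch} and~\ref{ass:F}. In the definition of $\cD$ we take $c = \mu > 0$. For $\mu > 0$ we abbreviate
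\begin{equation*}
 \kappa = \frac{L}{\mu}, \qquad \bar s = \min\{s,\sqrt\kappa\}, \qquad
 V(N) = \frac{\sigma^2}{\mu^2N}\Big(1 + \frac{\kappa}{N}\Big),
\end{equation*}
and we define $\theta > 0$ by $\cosh\theta = (\kappa+1)/(\kappa-1)$. In the rest of this section, $\mu > 0$.

\subsection{Preliminary results}\label{subsection:preliminary}

We first choose the spectrum of the batch Hessians. The following lemma is proved in Appendix~\ref{section:auxiliary}.

\begin{lemma}\label{lemma:measure}
For every integer $t \ge 0$ there is a probability measure $\nu$ on $[\mu,L]$, supported on exactly $t+1$ points including $\mu$, whose orthonormal polynomials $P_0 = 1, P_1,\ldots,P_t$ satisfy
\begin{equation}\label{eq:K}
 K_j := \sum_{i=0}^{j} P_i(0)^2 = \frac{\cosh(t\theta)\cosh(j\theta)}{\cosh((t-j)\theta)}, \qquad 0 \le j \le t.
\end{equation}
Moreover, $K_{a+b} \ge K_aK_b$ whenever $a + b \le t$, and for $0 \le j < t$,
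\begin{equation*}
 K_{j+1}/K_j \le \rho_t := \exp\big(\min\{t\theta^2, 2\theta\}\big).
\end{equation*}
\end{lemma}

Fix $t$ and $\nu$. For $j > t$, let $P_j$ be a polynomial of degree exactly $j$ that vanishes on the support of $\nu$. For each $d$, let $A$ be a diagonal $d\times d$ matrix whose diagonal entries are support points of $\nu$, in proportions that converge to their weights as $d \to \infty$. Put
\begin{equation*}
 H_i = U_iAU_i^T,
\end{equation*}
where $U_1,U_2,\ldots$ are independent Haar distributed orthogonal matrices.

We index products of these matrices by words over the alphabet $\{1,\ldots,N\}$. Every word has a unique decomposition $W = a_1^{j_1}\cdots a_m^{j_m}$ into \emph{runs}, with $j_l \ge 1$ and $a_l \ne a_{l+1}$. We set
\begin{equation*}
 H_W = H_{a_m}^{j_m}\cdots H_{a_1}^{j_1}, \qquad
 P_W(H) = P_{j_m}(H_{a_m})\cdots P_{j_1}(H_{a_1}).
\end{equation*}
Both equal $I$ for the empty word. We call $W$ \emph{admissible} if all $j_l \le t$. For other words, $P_W(H) = 0$. A \emph{subword} of $W$ is any word obtained by deleting letters, which need not be adjacent.

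\begin{lemma}\label{lemma:Gram}
Let $\mathcal{V}$ be a family of a fixed number of independent uniformly distributed unit vectors, independent of the $H_i$. Consider the vectors $P_W(H)v$, where $v \in \mathcal{V}$ and $W$ is admissible of length at most $N$. As $d \to \infty$, their Gram matrix converges in probability to the identity.
\end{lemma}

\begin{proof}
We use the asymptotic freeness of independent Haar orthogonal matrices~\cite{CS}, in the following form. If $m \ge 1$, $a_l \ne a_{l+1}$ for all $l$, and $q_1,\ldots,q_m$ are polynomials with $\int q_l\,d\nu = 0$, then
\begin{equation}\label{eq:free}
 \tfrac1d \tr\big(q_1(H_{a_1})\cdots q_m(H_{a_m})\big) \to 0 \quad \text{in probability.}
\end{equation}
Let $B = P_{W'}(H)^TP_W(H)$. We claim that $\frac1d\tr B \to \delta_{WW'}$. This is trivial if both words are empty. It follows from~\eqref{eq:free} if exactly one is empty, or if their last letters differ. If their last runs are $a^j$ and $a^{j'}$, then the two middle factors of $B$ combine to $\delta_{jj'}I + q(H_a)$ with $\int q\,d\nu = 0$. The term containing $q$ tends to zero by~\eqref{eq:free}. The other term is $\delta_{jj'}$ times the same expression for two shorter words, so the claim follows by induction.

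The norm of $B$ is bounded independently of $d$. Given $B$, the variable $\inner{Bv}{v'}$ has mean $\delta_{vv'}\frac1d\tr B$ and variance $\mathcal{O}(1/d)$, which proves the lemma.
\end{proof}

The next lemma shows that a method gains nothing by leaving the span of the gradients it has seen, apart from trying random directions. It is a version of the rotation argument in~\cite{Chewi}.

\begin{lemma}\label{lemma:rotation}
Let $d > 2N$, let $f_1,\ldots,f_N$ be random differentiable functions on $\R^d$, and let $O$ be an independent Haar orthogonal matrix. Run a method as in Assumption~\ref{ass:method} on the losses $w \mapsto f_i(O^Tw)$. Put $x_{N+1} = \hat w$, $\tilde x_\tau = O^Tx_\tau$ and $\tilde g_\tau = \nabla f_{i_\tau}(\tilde x_\tau)$. The joint law of the $f_i$, $i_\tau$ and $\tilde x_\tau$ can be realized in such a way that
\begin{equation}\label{eq:span}
 \tilde x_\tau \in \spn\{z_1,\ldots,z_\tau,\tilde g_1,\ldots,\tilde g_{\tau-1}\}, \qquad \tau = 1,\ldots,N+1,
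\end{equation}
where $z_1,\ldots,z_{N+1}$ are independent uniformly distributed unit vectors, independent of the $f_i$.
\end{lemma}

\begin{proof}
Condition on the $f_i$ and on the seed. The answer to query $\tau$ is $(f_{i_\tau}(\tilde x_\tau), O\tilde g_\tau)$. The run therefore depends on $O$ only through the products $O^Tx_1, O\tilde g_1, O^Tx_2,\ldots$, and each vector to be multiplied is determined by the earlier products.

Let $X_\tau$ be the span of $\tilde x_l$ and $\tilde g_l$ for $l < \tau$. Given the first $2(\tau-1)$ products, $O$ is known on $X_\tau$ and is a uniformly distributed isometry from $X_\tau^\perp$ onto $(OX_\tau)^\perp$. This follows by induction over the products. Indeed, conditioning a uniformly distributed isometry, or its inverse, on its value at one given vector leaves it uniformly distributed on the orthogonal complement of that vector.

Consequently, $\tilde x_\tau$ is a known element of $X_\tau$ plus a known multiple of a vector that is conditionally uniform on the unit sphere of $X_\tau^\perp$. Without changing the law of the run, we may generate this vector as the normalized projection of a fresh $z_\tau$ onto $X_\tau^\perp$. Then $\tilde x_\tau \in X_\tau + \spn\{z_\tau\}$, and~\eqref{eq:span} follows by induction. The law of the $z_\tau$ does not depend on what we conditioned on, which gives the independence.
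\end{proof}

\subsection{Bound on the weight of all subwords}\label{subsection:subwords}

Put $p_j = P_j(0)^2$ for $1 \le j \le t$ and $p_j = 0$ for $j > t$. We extend~\eqref{eq:K} by setting $K_j = 1 + p_1 + \cdots + p_j$ for all $j \ge 0$. Then $K_{j+1} \le \rho_tK_j$ for all $j$. The \emph{weight} of a word $W = a_1^{j_1}\cdots a_m^{j_m}$ is
\begin{equation*}
 \wt(W) = p_{j_1}\cdots p_{j_m},
\end{equation*}
and the empty word has weight $1$. Given a sequence $i_1,\ldots,i_N$, let $S_\tau$ be the set of distinct subwords of $i_1\cdots i_\tau$, and let $\Sigma_\tau = \sum_{W \in S_\tau}\wt(W)$.

\begin{lemma}\label{lemma:subwords}
For every sequence, $\Sigma_N \le \rho_t^N$. If the sequence contains $n$ different letters, each at most $t$ times, then also $\Sigma_N \le K_t^n$.
\end{lemma}

\begin{proof}
Fix a letter $a$ and let $\tau_1 < \cdots < \tau_m$ be its positions. Let $M_j$ be the total weight of the words in $S_{\tau_j-1}$ that do not end in $a$, including the empty word. With $M_0 = 0$, the differences $\Delta_j = M_j - M_{j-1}$ are nonnegative and $\Delta_1 \ge 1$. Define
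\begin{equation*}
 G_j(k) = \sum_{i=1}^{j}\Delta_iK_{k-i+1}, \qquad k \ge j-1.
\end{equation*}

The words in $S_{\tau_j}$ that do not end in $a$ are the same as those in $S_{\tau_j - 1}$. The words in $S_{\tau_j}$ with last run $a^l$ are exactly the words $Wa^l$ such that $W$ does not end in $a$ and is a subword of the part of the sequence before position $\tau_{j-l+1}$. Their total weight is $p_lM_{j-l+1}$. The words in $S_{\tau_j-1}$ that end in $a$ are counted in the same way, with $j-1$ in place of $j$. Hence
\begin{equation*}
 \Sigma_{\tau_j} = M_j + \sum_{l=1}^{j}p_lM_{j-l+1} = G_j(j), \qquad
 \Sigma_{\tau_j-1} = M_j + \sum_{l=1}^{j-1}p_lM_{j-l} = G_j(j-1).
\end{equation*}
A termwise comparison gives $G_j(j) \le \rho_tG_j(j-1)$. Thus $\Sigma_\tau \le \rho_t\Sigma_{\tau-1}$ for every $\tau$, and the first claim follows from $\Sigma_0 = 1$.

Now suppose that $m \le t$. Put $\Gamma_j = G_j(m)/G_j(j-1)$ for $1 \le j \le m$, and $\Gamma_{m+1} = 1$. Note that $\Gamma_1 = K_m$. By Lemma~\ref{lemma:measure} we have $K_{m-i+1} \ge K_{m-j}K_{j-i+1}$ for $1 \le i \le j$, so $G_j(m) \ge K_{m-j}G_j(j)$. For $j < m$ it follows that
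\begin{equation*}
 \Gamma_{j+1} = \frac{G_j(m) + \Delta_{j+1}K_{m-j}}{G_j(j) + \Delta_{j+1}} \le \frac{G_j(m)}{G_j(j)},
\end{equation*}
and $\Gamma_{j+1} \le G_j(m)/G_j(j)$ holds trivially for $j = m$. Therefore
\begin{equation*}
 \prod_{j=1}^{m}\frac{\Sigma_{\tau_j}}{\Sigma_{\tau_j-1}}
 = \prod_{j=1}^{m}\Gamma_j\frac{G_j(j)}{G_j(m)}
 \le \prod_{j=1}^{m}\frac{\Gamma_j}{\Gamma_{j+1}} = K_m \le K_t.
\end{equation*}
Multiplying over the $n$ letters proves the second claim.
\end{proof}

\subsection{Proof of the lower bound}\label{subsection:lowerproof}

\begin{theorem}\label{thm:lower}
Let $0 < \mu < L$, $N \ge 1$, $t \ge 0$ and $0 < \delta < 1$. For all sufficiently large $d$ there is a random problem with quadratic losses, satisfying Assumptions~\ref{ass:batch} and~\ref{ass:F} with $c = \mu$, that has the following property. For every method as in Assumption~\ref{ass:method}, with probability at least $1-\delta$,
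\begin{equation}\label{eq:lower}
 \norm{\hat w - w_*}^2 \ge \frac{1-\delta}{\Sigma_N}\Big(\frac{1}{R^2} + \frac{\mu^2h}{\sigma^2}\Big)^{-1}.
\end{equation}
Here $\Sigma_N$ is computed from the indices chosen by the method, and $h$ is the number of batches that it evaluates more than $t$ times.
\end{theorem}

\begin{remark}
If $h = 0$, the term $\mu^2h/\sigma^2$ is read as zero, also when $\sigma = 0$. If $\sigma = 0 < h$, the statement is void. The two factors in~\eqref{eq:lower} describe two obstacles. A batch that is evaluated at most $t$ times is of limited use because of its stiffness. A batch that is evaluated more often is of limited use because of its noise.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u_0,u_1,u_2,\ldots$ be uniformly distributed unit vectors and let $O$ be Haar orthogonal, all independent of each other and of the $U_i$. The batches are $\xi_i = (U_i,u_i)$, and the losses are $f(\xi_i,w) = f_i(O^Tw)$ with
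\begin{equation*}
 f_i(x) = \tfrac12\inner{H_i(x - Ru_0)}{x - Ru_0} + \sigma\inner{u_i}{x - Ru_0}.
\end{equation*}
For fixed $(O,u_0)$, the batches are independent and identically distributed, and the assumptions hold with $w_* = ROu_0$. We have
\begin{equation*}
 \nabla f_i(x) = H_ix - \beta_i, \qquad \beta_i = RH_iu_0 - \sigma u_i.
\end{equation*}

We realize the run as in Lemma~\ref{lemma:rotation}, including $u_0$, the $U_i$ and the $u_i$ in the data on which its proof conditions. Then $\norm{\hat w - w_*} = \norm{\tilde x_{N+1} - Ru_0}$. Define
\begin{equation*}
 Y_\tau = \spn\big(\{H_Wz_l : W \in S_\tau,\ l \le N+1\} \cup \{H_W\beta_i : iW \in S_\tau\}\big).
\end{equation*}
These spaces increase with $\tau$, and they satisfy $H_{i_\tau}Y_{\tau-1} \subset Y_\tau$ and $\beta_{i_\tau} \in Y_\tau$. By~\eqref{eq:span} and induction, $\tilde x_\tau \in Y_{\tau-1}$ and $\tilde g_\tau \in Y_\tau$. In particular, $\tilde x_{N+1} \in Y_N$.

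Apply Lemma~\ref{lemma:Gram} to $\mathcal{V} = \{u_0,\ldots,u_N,z_1,\ldots,z_{N+1}\}$. For large $d$, all eigenvalues of the Gram matrix are at least $1-\delta$, with probability at least $1-\delta$. The Gram matrix involves all admissible words of length at most $N$, so this event does not depend on the choices of the method. From now on we work on this event.

We construct a linear functional $\Lambda$ that vanishes on $Y_N$. Let $\lambda_i = \mu$ if batch $i$ is evaluated more than $t$ times, and let $\lambda_i = 0$ otherwise. Write $\lambda_W$ and $P_W(\lambda)$ for the numbers obtained by replacing each $H_i$ by $\lambda_i$ in $H_W$ and $P_W(H)$. Put
\begin{equation*}
 \ell(u_0) = 1/R, \qquad \ell(u_i) = \lambda_i/\sigma \quad (i \ge 1), \qquad \ell(z_l) = 0,
\end{equation*}
where $\ell(u_i) = 0$ whenever $\lambda_i = 0$. The vectors $P_W(H)v$ with $v \in \mathcal{V}$ and admissible $W \in S_N$ are linearly independent. We may therefore define $\Lambda$ on their span by
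\begin{equation}\label{eq:Lambda}
 \Lambda(P_W(H)v) = P_W(\lambda)\ell(v).
\end{equation}
This identity also holds if $W \in S_N$ is not admissible. Indeed, such a word has a run $a^j$ with $j > t$. Then $\lambda_a = \mu$ is a support point of $\nu$, and both sides vanish.

As a polynomial in noncommuting variables, $P_W$ is a nonzero multiple of the monomial $W$ plus a combination of proper subwords of $W$. Since $S_N$ is closed under taking subwords, every monomial in $S_N$ is a linear combination of polynomials $P_{W'}$ with $W' \in S_N$. Hence~\eqref{eq:Lambda} implies
\begin{equation*}
 \Lambda(H_Wv) = \lambda_W\ell(v), \qquad W \in S_N,\ v \in \mathcal{V}.
\end{equation*}
In particular, $\Lambda(Ru_0) = 1$ and $\Lambda(H_Wz_l) = 0$. If $iW \in S_N$, then
\begin{equation*}
 \Lambda(H_W\beta_i) = \Lambda(RH_{iW}u_0 - \sigma H_Wu_i) = \lambda_i\lambda_W - \lambda_i\lambda_W = 0.
\end{equation*}
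So $\Lambda$ vanishes on $Y_N$, and $1 = \Lambda(Ru_0 - \tilde x_{N+1}) \le \norm{\Lambda}\,\norm{\hat w - w_*}$.

It remains to bound $\norm{\Lambda}$. For $1 \le j \le t$, all zeros of $P_j$ lie in $[\mu,L]$, so $P_j(\mu)^2 \le P_j(0)^2$. Thus $P_W(\lambda)^2 \le \wt(W)$ for admissible $W$. The Cauchy--Schwarz inequality and the bound on the Gram matrix now give
\begin{equation*}
 (1-\delta)\norm{\Lambda}^2 \le \sum_{W \in S_N}\wt(W)\sum_{v \in \mathcal{V}}\ell(v)^2
 = \Sigma_N\Big(\frac{1}{R^2} + \frac{\mu^2h}{\sigma^2}\Big),
\end{equation*}
which proves~\eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:lower}
If $\kappa \ge 2$, then for all $N$ and $s$,
\begin{equation*}
 \cD(N,s) \ge R^2e^{-8\bar sN/\kappa} \qquad\text{and}\qquad
 \cD(N,s) \ge \frac{e^{-8}}{3}\min\{R^2, V(N)\}.
\end{equation*}
\end{corollary}

\begin{proof}
We have $\theta^2 \le 2(\cosh\theta - 1) = 4/(\kappa-1) \le 8/\kappa$. By Lemma~\ref{lemma:subwords},
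\begin{equation*}
 \Sigma_N \le \rho_t^N \le \exp\big(8N\min\{t,\sqrt\kappa\}/\kappa\big).
\end{equation*}
For the first bound, take $t = \min\{s,N\}$, so that $h = 0$. For the second we may assume $\sigma > 0$, and we take $t = \lfloor\kappa/N\rfloor$. Then $\Sigma_N \le e^8$ and
\begin{equation*}
 h \le \frac{N}{t+1} \le \frac{N}{\max\{1,\kappa/N\}} \le \frac{2N}{1+\kappa/N},
\end{equation*}
so $\mu^2h/\sigma^2 \le 2/V(N)$. In both cases we take expectations in~\eqref{eq:lower}, bound the average over the random problem by the worst case, and let $\delta \to 0$.
\end{proof}

\section{Hybrid method analysis}\label{section:hybrid}

We first describe one step with $m$ stages and step size $\alpha$, from $w_k$ and with the batch $\xi_k$. Let
\begin{equation*}
 b_j = \frac{2j}{m(m+1)}, \qquad B_j = b_1 + \cdots + b_j = \frac{j(j+1)}{m(m+1)}.
\end{equation*}
Starting from $v_0 = \bar v_0 = w_k$, compute for $j = 1,\ldots,m$
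\begin{equation}\label{eq:method}
\begin{aligned}
 y_j &= \tfrac{j-1}{j+1}\bar v_{j-1} + \tfrac{2}{j+1}v_{j-1}, \\
 v_j &= w_k - \frac{2\alpha}{1+B_j}\sum_{i=1}^{j}b_ig(\xi_k,y_i), \\
 \bar v_j &= \tfrac{j-1}{j+1}\bar v_{j-1} + \tfrac{2}{j+1}v_j,
\end{aligned}
\end{equation}
and set $w_{k+1} = v_m$. This is an explicit Runge--Kutta method with stages $y_j$ and weights $b_j$. Its coefficients are nonnegative with row sums at most one, so it belongs to the class considered in~\cite{SW}. It can be implemented with a fixed number of vectors, and for $m = 1$ it is SGD.

\subsection{Bound on a single step}\label{subsection:onestep}

\begin{lemma}\label{lemma:step}
Let Assumptions~\ref{ass:batch} and~\ref{ass:F} hold, and let $8\alpha L \le (m+1)^2$. Then
\begin{equation*}
 \E_{\xi_k}\norm{w_{k+1} - w_*}^2 \le \Big(1 - \frac{\alpha\mu}{1+2\alpha\mu}\Big)\norm{w_k - w_*}^2 + 2\alpha^2\sigma^2.
\end{equation*}
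\end{lemma}

\begin{proof}
Write $f = f(\xi_k,\cdot)$, and let $\ell_j \le f$ be the linearization of $f$ at $y_j$. Define
\begin{equation*}
 \psi(u) = \frac{1}{4\alpha}\norm{u - w_k}^2, \qquad
 \Psi_j = (1+B_j)\psi + \sum_{i=1}^{j}b_i\ell_i.
\end{equation*}
The quadratic $\Psi_j$ has Hessian $\frac{1+B_j}{2\alpha}I$ and minimizer $v_j$. We show by induction that
\begin{equation}\label{eq:estimate}
 \Psi_j(v_j) \ge B_j(f+\psi)(\bar v_j).
\end{equation}
For $j = 0$ both sides vanish. For $j \ge 1$ we have $b_j/B_j = 2/(j+1)$, and hence $B_j\bar v_j = B_{j-1}\bar v_{j-1} + b_jv_j$ and $B_j(\bar v_j - y_j) = b_j(v_j - v_{j-1})$. By the induction hypothesis and the convexity of $\ell_j + \psi$,
\begin{align*}
 \Psi_j(v_j) &\ge \Psi_{j-1}(v_{j-1}) + \frac{1}{4\alpha}\norm{v_j - v_{j-1}}^2 + b_j(\ell_j+\psi)(v_j) \\
 &\ge B_{j-1}(\ell_j+\psi)(\bar v_{j-1}) + b_j(\ell_j+\psi)(v_j) + \frac{1}{4\alpha}\norm{v_j - v_{j-1}}^2 \\
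 &\ge B_j\Big((\ell_j+\psi)(\bar v_j) + \frac{B_j}{4\alpha b_j^2}\norm{\bar v_j - y_j}^2\Big).
\end{align*}
Since $b_j^2/B_j \le 4/(m+1)^2$, the coefficient of $\norm{\bar v_j - y_j}^2$ inside the bracket is at least $L/2$. Assumption~\ref{ass:batch} thus gives~\eqref{eq:estimate}.

As $B_m = 1$, we have
\begin{equation*}
 \Psi_m(v_m) + \frac{1}{2\alpha}\norm{v_m - w_*}^2 = \Psi_m(w_*) \le \frac{1}{2\alpha}\norm{w_k - w_*}^2 + f(w_*).
\end{equation*}
With $e = w_k - w_*$ and $\eta = \nabla f(w_*)$, strong convexity yields
\begin{align*}
 (f+\psi)(\bar v_m) - f(w_*)
 &\ge \min_{y}\Big(\inner{\eta}{y} + \frac{\mu}{2}\norm{y}^2 + \frac{1}{4\alpha}\norm{y - e}^2\Big) \\
 &= \frac{\mu\norm{e}^2 + 2\inner{\eta}{e} - 2\alpha\norm{\eta}^2}{2(1+2\alpha\mu)}.
\end{align*}
Combining these two estimates with~\eqref{eq:estimate}, we obtain
\begin{equation}\label{eq:pathwise}
 \norm{w_{k+1} - w_*}^2 \le \norm{e}^2 - \frac{\alpha}{1+2\alpha\mu}\big(\mu\norm{e}^2 + 2\inner{\eta}{e} - 2\alpha\norm{\eta}^2\big).
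\end{equation}
The lemma follows since $\E_{\xi_k}\eta = 0$ and $\E_{\xi_k}\norm{\eta}^2 \le \sigma^2$.
\end{proof}

\begin{lemma}\label{lemma:recursion}
Let $\gamma > 0$, $0 < \gamma\alpha_k \le 1$ and $1/\alpha_{k+1} \le 1/\alpha_k + \gamma/4$ for all $k$. If nonnegative numbers $r_k$ satisfy $r_{k+1} \le (1 - \frac45\gamma\alpha_k)r_k + 2\alpha_k^2\sigma^2$, then
\begin{equation*}
 r_k \le r_1\exp\Big(-\frac45\gamma\sum_{j<k}\alpha_j\Big) + \frac{4\alpha_k\sigma^2}{\gamma}.
\end{equation*}
\end{lemma}

\begin{proof}
This follows by induction, because
\begin{equation*}
 \Big(1 - \frac45\gamma\alpha_k\Big)\frac{4\alpha_k}{\gamma} + 2\alpha_k^2
 = \frac{4\alpha_k}{\gamma}\Big(1 - \frac{3}{10}\gamma\alpha_k\Big)
 \le \frac{4}{\gamma}\cdot\frac{\alpha_k}{1+\gamma\alpha_k/4} \le \frac{4\alpha_{k+1}}{\gamma}. \qedhere
\end{equation*}
\end{proof}

\subsection{Convergence proof}\label{subsection:convergence}

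Let $\mu > 0$, and put $\bar\alpha = \bar s^2/(8L)$ and $n_0 = \lfloor N/(2\bar s)\rfloor$. The \emph{hybrid method} starts from $w_1 = 0$. In step $k$ it draws a fresh batch and applies~\eqref{eq:method} with step size $\alpha_k$ and $s_k$ stages, where
\begin{equation}\label{eq:schedule}
 \alpha_k = \begin{cases} \bar\alpha, & k \le n_0, \\[2pt] \min\Big\{\bar\alpha, \dfrac{4}{\mu(k-n_0)}\Big\}, & k > n_0, \end{cases}
 \qquad s_k = \max\big\{1, \lfloor\sqrt{8\alpha_kL}\rfloor\big\}.
\end{equation}
It stops when the next step would exceed the budget of $N$ evaluations. The stage numbers are nonincreasing and at most $s$, and they equal one for $k > n_0 + 8\kappa$. The schedule does not involve $R$ or $\sigma$. For $a > 0$ we define
\begin{equation*}
 D_a(N) = \min\big\{R^2,\ R^2e^{-a\bar sN/\kappa} + V(N)\big\}.
\end{equation*}

\begin{theorem}\label{thm:distance}
Let $c = \mu > 0$ and $\kappa \ge 2$. For all $N \ge 1$ and $s \in \N\cup\{\infty\}$,
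\begin{equation*}
 \frac{e^{-8}}{6}D_8(N) \le \cD(N,s) \le 2^{15}D_{1/20}(N).
\end{equation*}
The upper bound is achieved by the hybrid method, or by $\hat w = 0$ if $D_{1/20}(N) = R^2$.
\end{theorem}

\begin{proof}
The lower bound is the average of the two bounds in Corollary~\ref{cor:lower}, since $D_8(N) \le R^2e^{-8\bar sN/\kappa} + \min\{R^2,V(N)\}$.

For the upper bound, note that $8\alpha_kL \le (s_k+1)^2$ and $\mu\alpha_k \le 1/8$. By Lemma~\ref{lemma:step}, the numbers $r_k = \E\norm{w_k - w_*}^2$ satisfy the hypotheses of Lemma~\ref{lemma:recursion} with $\gamma = \mu$. The first $n_0$ steps cost at most $N/2$ evaluations, and
\begin{equation*}
 \frac45\mu\bar\alpha n_0 = \frac{\bar s^2n_0}{10\kappa} \ge \frac{\bar sN}{20\kappa} - \frac{1}{10}.
\end{equation*}
Let step $n_0+n$ be the first one that is not carried out, so that $\hat w = w_{n_0+n}$. Since $s_{n_0+j} \le 1 + \sqrt{32\kappa/j}$, we have
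\begin{equation*}
 \frac N2 < \sum_{j=1}^{n}s_{n_0+j} \le n + 2\sqrt{32\kappa n}.
\end{equation*}
Hence $n > N/4$ or $n > N^2/(2^{11}\kappa)$. Lemma~\ref{lemma:recursion} now gives
\begin{equation*}
 \E\norm{\hat w - w_*}^2 \le e^{1/10}R^2e^{-\bar sN/(20\kappa)} + \frac{16\sigma^2}{\mu^2n}
 \le 2^{15}\big(R^2e^{-\bar sN/(20\kappa)} + V(N)\big). \qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:complexity}
Let $c = \mu > 0$, $\kappa \ge 2$ and $0 < \varepsilon \le 10^{-4}R^2$. The smallest $N$ with $\cD(N,s) \le \varepsilon$ satisfies~\eqref{eq:complexity}.
\end{corollary}

\begin{proof}
If $\cD(N,s) \le \varepsilon$, then Corollary~\ref{cor:lower} gives $R^2e^{-8\bar sN/\kappa} \le \varepsilon$. Since $3e^8\varepsilon < R^2$, it also gives $V(N) \le 3e^8\varepsilon$. These inequalities bound $N$ from below by a constant times each of the three terms in~\eqref{eq:complexity}. Conversely, if $N$ is at least a sufficiently large constant times their sum, then $2^{15}D_{1/20}(N) \le \varepsilon$.
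\end{proof}

\begin{remark}\label{remark:curvature}
It is observed in~\cite{SW} that the curvature varies considerably between batches. If each batch comes with a known Lipschitz constant $L_\xi$, then the worst batch need not determine the cost. Put $L = (\E\sqrt{L_\xi})^2$ and $s = \infty$. Use the step sizes and the number of steps of the hybrid method for this $L$, but take $\max\{1,\lfloor\sqrt{8\alpha_kL_{\xi_k}}\rfloor\}$ stages in step $k$. Inequality~\eqref{eq:pathwise} holds for each batch separately, so the error bound is unchanged as long as $\E[g(\xi,w_*)] = 0$ and $\E\norm{g(\xi,w_*)}^2 \le \sigma^2$. The expected cost of step $k$ is at most $1 + \sqrt{8\alpha_kL} \le 3s_k$, so the expected total cost is at most $3N$.
\end{remark}

\subsection{Function values and weaker convexity}\label{subsection:values}

We now allow any $0 \le \mu \le c$. For $\mu = 0$ we set $D_a(N) = R^2$. Define
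\begin{equation*}
 E_a(N) = \Big(c + \frac LN\Big)e^{-acN/L}D_a(N) + \frac{\sigma^2}{cN}.
\end{equation*}

\begin{theorem}\label{thm:values}
Let $0 \le \mu \le c \le L/2$, $c > 0$, $N \ge 4$ and $\sigma^2 \le c^2NR^2$. There is an absolute constant $C$ such that for all $s \in \N\cup\{\infty\}$,
\begin{equation*}
 C^{-1}E_8(N) \le \cE(N,s) \le CE_{1/160}(N).
\end{equation*}
\end{theorem}

\begin{remark}
If $\mu \le c^2/L$, then $R^2e^{-acN/L} \le D_a(N) \le R^2$ for every $s$. The extra stages then affect only the absolute constants, including the one in the exponent. For $\mu = 0$ this is essentially the conclusion of~\cite{WS21}, whose idea of rare samples we use below.

At the other extreme, let $c = \mu$, $N \le \kappa$ and $V(N) \le R^2$. Then the noise contributes an error of order $\sigma^2\kappa^2/(\mu N^3)$. With enough stages to remove the initial error, the optimal rate is therefore $N^{-3}$ in this range, before it changes to $N^{-1}$ at $N \approx \kappa$.
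\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
We begin with the upper bound. Assumption~\ref{ass:batch} implies $\E\norm{g(\xi,w) - g(\xi,w_*)}^2 \le 2L(F(w) - F(w_*))$, see~\cite[Theorem 2.1.5]{Nesterov}. Hence $\E\norm{g(\xi,w)}^2 \le 4L(F(w) - F(w_*)) + 2\sigma^2$. Together with the strong convexity of $F$, this shows that an SGD step with $\alpha \le 1/(4L)$ satisfies
\begin{equation}\label{eq:SGD}
 \E_{\xi_k}\norm{w_{k+1} - w_*}^2 \le (1-\alpha c)\norm{w_k - w_*}^2 - \alpha(F(w_k) - F(w_*)) + 2\alpha^2\sigma^2.
\end{equation}
Let $M = \lfloor N/4\rfloor \ge N/8$. We run three phases, each with fresh batches.

First, we use Theorem~\ref{thm:distance} with budget $M$, or do nothing if $\mu = 0$. This gives a point with mean square error $r \le 2^{15}D_{1/20}(M) \le 2^{21}D_{1/160}(N)$.

Secondly, we take $M$ SGD steps of size $1/(4L)$, followed by SGD steps of size $\min\{1/(4L),4/(cj)\}$ for $j = 1,\ldots,M$. By~\eqref{eq:SGD} and Lemma~\ref{lemma:recursion} with $\gamma = c$, the mean square error becomes
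\begin{equation*}
 r' \le e^{-cM/(5L)}r + \frac{4\sigma^2}{c}\min\Big\{\frac{1}{4L},\frac{4}{cM}\Big\}.
\end{equation*}

Finally, we take $M$ SGD steps of size $\alpha = 1/(4L + cM)$ and return the average $\hat w$ of the $M$ points where the gradient was evaluated. Summing~\eqref{eq:SGD} and using convexity, we get
\begin{equation*}
 \E[F(\hat w) - F(w_*)] \le \frac{r'}{\alpha M} + 2\alpha\sigma^2
 \le \Big(c + \frac{4L}{M}\Big)e^{-cM/(5L)}r + \frac{22\sigma^2}{cM},
\end{equation*}
which is at most $CE_{1/160}(N)$.

For the lower bound, we treat the two terms of $E_8(N)$ separately. The class contains all problems with $c$-strongly convex batches. Corollary~\ref{cor:lower} with $c$ in place of $\mu$, together with $\sigma^2 \le c^2NR^2$, therefore gives
\begin{equation*}
 \cE(N,s) \ge \frac c2\cdot\frac{e^{-8}}{3}\cdot\frac{\sigma^2}{c^2N}.
\end{equation*}

For the other term, fix a method. If $\mu > 0$, Theorem~\ref{thm:distance} provides a problem with $\mu$-strongly convex batches on which $\E\norm{\hat w - w_*}^2 \ge \frac{e^{-8}}{12}D_8(N)$. If $\mu = 0$, take $f \equiv 0$ and a unit vector $u$. The same inequality then holds for one of the choices $w_* = \pm Ru$. Now modify the distribution, replacing each batch independently by $\frac L2\norm{w - w_*}^2$ with probability
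\begin{equation*}
 q = \max\Big\{\frac cL,\frac{1}{2N}\Big\} \le \frac12.
\end{equation*}
The new objective is $qL$-strongly convex with minimizer $w_*$, so the new problem satisfies Assumptions~\ref{ass:batch} and~\ref{ass:F}. With probability $(1-q)^N \ge e^{-2qN} \ge e^{-1-2cN/L}$, none of the first $N$ batches is replaced. Given this event, the run has the same law as for the original problem. Since $qL \ge \frac14(c + L/N)$, we conclude that
\begin{equation*}
 \E[F(\hat w) - F(w_*)] \ge e^{-1-2cN/L}\cdot\frac18\Big(c + \frac LN\Big)\cdot\frac{e^{-8}}{12}D_8(N).
\end{equation*}
The two lower bounds together prove the theorem.
\end{proof}

\section{Specific SRKCD analysis}\label{section:SRKCD}

Let $T_j$ denote the Chebyshev polynomials of the first kind. For a parameter $\omega_0 \ge 1$ and $\omega_1 = T_s(\omega_0)/T_s'(\omega_0)$, one step of SRKCD~\cite{SW} is $w_{k+1} = w_{k,s}$, where $w_{k,0} = w_k$, $w_{k,1} = w_k - \frac{\omega_1}{\omega_0}\alpha g(\xi_k,w_k)$ and, for $j = 2,\ldots,s$,
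\begin{equation}\label{eq:SRKCD}
\begin{aligned}
 T_j(\omega_0)w_{k,j} &= 2T_{j-1}(\omega_0)\big(\omega_0w_{k,j-1} - \omega_1\alpha g(\xi_k,w_{k,j-1})\big) \\
 &\quad - T_{j-2}(\omega_0)w_{k,j-2}.
\end{aligned}
\end{equation}
Following the deterministic analysis in~\cite{EVVZ}, we choose the parameters so that $\lambda \mapsto \omega_0 - \omega_1\alpha\lambda$ maps $[\mu,L]$ onto $[-1,1]$:
\begin{equation}\label{eq:parameters}
 \omega_0 = \frac{\kappa+1}{\kappa-1}, \qquad \alpha = \frac{2}{\omega_1(L-\mu)}.
\end{equation}
For quadratic losses with a common minimizer, the bound of Theorem~\ref{thm:lower} is then attained without any loss in the constants.

\begin{theorem}\label{thm:exact}
Let $0 < \mu < L$ and $n,s \in \N$. Consider the problems, in all dimensions, that have quadratic losses and satisfy Assumptions~\ref{ass:batch} and~\ref{ass:F} with $c = \mu$ and $\sigma = 0$. Over all methods as in Assumption~\ref{ass:method} that use at most $n$ batches and evaluate each at most $s$ times, in any order,
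\begin{equation*}
 \inf\,\sup\,\E\norm{\hat w - w_*}^2 = R^2\,T_s\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2n}.
\end{equation*}
The infimum is attained by $n$ steps of SRKCD from $w_1 = 0$ with the parameters~\eqref{eq:parameters}.
\end{theorem}

\begin{remark}
For fixed $s$ and $\kappa \to \infty$, we have $\log T_s(\omega_0)^2 = (4 + o(1))s^2/\kappa$. In this class, one batch evaluated $s$ times is thus asymptotically worth exactly $s^2$ batches evaluated once. The factor $s^2$ of linear stability theory is therefore also the limit for methods that are not of Runge--Kutta type. In particular, no form of momentum between the steps of SRKCD can lower its worst-case error in this class.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\sigma = 0$, we have $g(\xi_k,w) = H(w - w_*)$ almost surely, where the Hessian $H$ of the batch has its eigenvalues in $[\mu,L]$. By~\eqref{eq:SRKCD}, the vectors $T_j(\omega_0)(w_{k,j} - w_*)$ satisfy the Chebyshev recursion with the matrix argument $\omega_0I - \omega_1\alpha H$. Hence
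\begin{equation*}
 w_{k+1} - w_* = \frac{T_s(\omega_0I - \omega_1\alpha H)}{T_s(\omega_0)}(w_k - w_*).
\end{equation*}
By~\eqref{eq:parameters}, the numerator has norm at most one, which gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $N = ns$, $t = s$ and $\sigma = 0$. Then $h = 0$, and Lemmas~\ref{lemma:measure} and~\ref{lemma:subwords} give
\begin{equation*}
 \Sigma_N \le K_s^n = \cosh(s\theta)^{2n} = T_s(\omega_0)^{2n}.
\end{equation*}
Every method therefore has worst-case error at least $(1-\delta)^2R^2T_s(\omega_0)^{-2n}$, for every $\delta \in (0,1)$.
\end{proof}

\section{Conclusions}\label{section:conclusions}

For smooth and strongly convex batch losses, the additional evaluations of a stabilized method do pay off. With $s \le \sqrt\kappa$ stages, the cost of removing the initial error falls by a factor of order $s$, and in high dimension no method with the same limit on reuse does better. A hybrid method that lowers the number of stages as the noise takes over is optimal up to constants, which confirms the suggestion in~\cite{SW} for the stages~\eqref{eq:method}. For quadratic losses with a common minimizer, SRKCD itself is exactly optimal. The gain depends on the batches being strongly convex, and it disappears in the worst case if only their mean is.

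Several questions remain. Our lower bounds use the limit $d \to \infty$ and do not say how large the dimension must be. We have not found the exact minimax error in the presence of noise, or for non-quadratic losses with $s \ge 2$. Finally, our upper bounds require convex batch losses and unbiased gradients, so they do not cover the neural network training considered in~\cite{SW}.

\appendix
\section{Auxiliary results}\label{section:auxiliary}

\subsection{Chebyshev polynomials}

We use the identities $T_j(\cos\varphi) = \cos(j\varphi)$, $T_j(\cosh\theta) = \cosh(j\theta)$ and $2T_iT_j = T_{i+j} + T_{|i-j|}$.

\begin{proof}[Proof of Lemma~\ref{lemma:measure}]
For $t = 0$, take the point mass at $\mu$. Let $t \ge 1$ and $x = \cosh\theta$. We change variables by $\lambda = \frac{L-\mu}{2}(x - y)$, so that $y = 1,-1,x$ correspond to $\lambda = \mu,L,0$, and we regard all polynomials as functions of $y$. Define
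\begin{equation*}
 \cQ[\phi] = \frac{1}{2t}\sum_{a=0}^{2t-1}\phi\Big(\cos\frac{a\pi}{t}\Big), \qquad
 \nu[\phi] = \int\phi\,d\nu = \frac{\cQ[\phi/(x-y)]}{\cQ[1/(x-y)]}.
\end{equation*}
Then $\nu$ is a probability measure with $t+1$ support points, one of which is $y = 1$. We have $\cQ[T_k] = 0$ for $1 \le k \le 2t-1$, and therefore
\begin{equation}\label{eq:orthogonality}
 \nu[(x-y)T_k] = 0, \qquad 1 \le k \le 2t-1.
\end{equation}
It follows that the moments $m_k = \nu[T_k]$ satisfy $m_{k+1} + m_{k-1} = 2xm_k$ for these $k$. Since $T_{2t} = 1$ on the support, we also have $m_0 = m_{2t} = 1$. The unique solution of this boundary value problem is
\begin{equation*}
 m_k = \frac{\cosh((t-k)\theta)}{\cosh(t\theta)}.
\end{equation*}

Let $j \le t$ and let $p$ be a polynomial of degree at most $j$. Write $p = p(x) + (x-y)r$ with $\deg r < j$. The product $T_jr$ is a combination of $T_1,\ldots,T_{2j-1}$, so~\eqref{eq:orthogonality} gives $\nu[T_jp] = m_jp(x)$. Taking $p = P_0,\ldots,P_j$ shows that $T_j/m_j = \sum_{i \le j}P_i(x)P_i$. Evaluating at $y = x$ yields $K_j = \cosh(j\theta)/m_j$, which is~\eqref{eq:K}.

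For the remaining claims, we write~\eqref{eq:K} as
\begin{equation*}
 \log K_j = \int_0^{j\theta}\chi(v)\,dv, \qquad \chi(v) = \tanh v + \tanh(t\theta - v).
\end{equation*}
On $[0,t\theta]$ we have $\chi \le \min\{t\theta,2\}$, which gives $K_{j+1}/K_j \le \rho_t$. Moreover, $\chi$ is concave on this interval and symmetric about its midpoint. For fixed $b$, the function $a \mapsto \int_{a\theta}^{(a+b)\theta}\chi(v)\,dv$ is therefore concave on $[0,t-b]$ and has the same value at both endpoints. It is thus smallest at $a = 0$, which means that $K_{a+b}/K_a \ge K_b$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agarwal} N.~Agarwal, R.~Anil, T.~Koren, K.~Talwar and C.~Zhang, \emph{Stochastic optimization with laggard data pipelines}, arXiv:2010.13639, 2020.

\bibitem{AD} H.~Asi and J.~C.~Duchi, \emph{Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity}, SIAM J. Optim. 29 (2019).

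\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan, \emph{Query lower bounds for log-concave sampling}, arXiv:2304.02599, 2023.

\bibitem{CS} B.~Collins and P.~\'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. 264 (2006), 773--795.

\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{EVVZ} A.~Eftekhari, B.~Vandereycken, G.~Vilmart and K.~C.~Zygalakis, \emph{Explicit stabilised gradient descent for faster strongly convex optimisation}, BIT 61 (2021), arXiv:1805.07199.

\bibitem{Fischetti} M.~Fischetti, \emph{Minibatch persistency, eight years later: what batch reuse costs in steps and joules, and what it saves in data}, arXiv:2609.13922, 2026.

\bibitem{GL} S.~Ghadimi and G.~Lan, \emph{Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: shrinking procedures and optimal algorithms}, SIAM J. Optim. 23 (2013).

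\bibitem{Gower} R.~M.~Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin and P.~Richt\'arik, \emph{SGD: general analysis and improved rates}, ICML, 2019.

\bibitem{vdHS} P.~J.~van der Houwen and B.~P.~Sommeijer, \emph{On the internal stability of explicit, $m$-stage Runge--Kutta methods for large $m$-values}, Z. Angew. Math. Mech. 60 (1980).

\bibitem{KNJK} R.~Kidambi, P.~Netrapalli, P.~Jain and S.~M.~Kakade, \emph{On the insufficiency of existing momentum schemes for stochastic optimization}, ICLR, 2018.

\bibitem{Lan} G.~Lan, \emph{Gradient sliding for composite optimization}, Math. Program. 159 (2016).

\bibitem{LZ} G.~Lan and Y.~Zhou, \emph{An optimal randomized incremental gradient method}, Math. Program. 171 (2018).

\bibitem{LB} C.~Liu and M.~Belkin, \emph{Accelerating SGD with momentum for over-parameterized learning}, arXiv:1810.13395, 2018.

\bibitem{Nem} A.~S.~Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity 8 (1992).

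\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{NDDG} K.~Novoselov, Y.~Dorn, D.~Dvinskikh and A.~Gasnikov, \emph{The minimax complexity of federated optimization under interpolation: the role of oracle models}, arXiv:2610.38354, 2026.

\bibitem{Stich} S.~U.~Stich, \emph{Unified optimal analysis of the (stochastic) gradient method}, arXiv:1907.04232, 2019.

\bibitem{SW} T.~Stillfjord and M.~Williamson, \emph{SRKCD: a stabilized Runge--Kutta method for stochastic optimization}, arXiv:2201.12782, 2022.

\bibitem{Tseng} P.~Tseng, \emph{On accelerated proximal gradient methods for convex-concave optimization}, manuscript, 2008.

\bibitem{WWS} J.~Wang, W.~Wang and N.~Srebro, \emph{Memory and communication efficient distributed stochastic optimization with minibatch prox}, COLT, 2017.

\bibitem{WS16} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.

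\bibitem{WS21} B.~Woodworth and N.~Srebro, \emph{An even more optimal stochastic optimization algorithm: minibatching and interpolation learning}, arXiv:2106.02720, 2021.

\end{thebibliography}

\end{document}
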